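\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\newcommand{\sr}[1]{\mathcal{#1}}
\newcommand{\ms}[1]{\mathsf{#1}}

\begin{document}
\title{\Large\bf The rate of simultaneous events in tandem and tree\\ queueing networks in heavy traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
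\maketitle

\begin{abstract}
The Palm framework of Miyazawa \cite{Miya} allows several events of a queueing network to occur at one instant. We ask how often this happens in heavy traffic. We consider generalized Jackson networks in which customer flows may split but do not merge, with nonlattice arrivals, finite variances and a nondegenerate Brownian limit. We obtain the limiting rate at which any given set of servers complete services together. It is an arithmetic functional of the genealogy of excursions of the reflecting Brownian motion. Simultaneous events persist if and only if two adjacent stations have lattice service times with commensurable spans. We then study tandem queues with span-one service times, in which all inter-arrival and service times have the same limiting mean and variance and all stations are equally loaded. For two stations, the servers are in phase with limiting probability $9\sqrt3/(4\pi)-2/3$, and the queue lengths seen at event instants have a heavy traffic limit different from the time-stationary one. For $d$ stations, the limiting rate of events is proportional to $d+1$, but that of distinct event instants is of exact order $d^{1/3}$.
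\end{abstract}

\noindent{\bf Keywords:} Palm distribution, simultaneous events, generalized Jackson network, heavy traffic, reflecting Brownian motion, last passage percolation

\section{Introduction}

A stationary generalized Jackson network carries one point process $N_k$ for each arrival stream and each server. These processes may have common points. To derive a basic adjoint relationship (BAR) in this situation, Miyazawa \cite{Miya} distinguishes the superposition $N_\all=\sum_kN_k$ from the simple point process $N_0$ which counts each event instant once, and works with the Palm distribution $\P_0$ of $N_0$. The intensity $\alpha_\all$ of $N_\all$ is given by the traffic equation. For the intensity $\alpha_0$ of $N_0$, only $\alpha_0\le\alpha_\all$ is noted in \cite{Miya}. This leads to two questions.
\begin{itemize}
\item[(P1)] What is the heavy traffic limit of $\alpha_0$? In particular, do simultaneous events keep a positive rate?
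\item[(P2)] Do the scaled queue lengths have the same limit under $\P_0$ as under the time-stationary law $\P$?
\end{itemize}
In heavy traffic the servers are almost always busy. One may therefore expect the $N_k$'s to behave like independent stationary renewal processes, which have no common points. This is false in general. A server with lattice service times remembers the starting instant of its busy period modulo the span, however long that period is, and it inherits this instant from the server upstream.

We answer both questions for networks without merging, under the heavy traffic assumptions (2.a)--(2.d) below. Theorem~\ref{thr:main} gives, for every set of servers, the limiting rate of their common completions jointly with the scaled queue lengths. The limit is found by tracing excursions of the semimartingale reflecting Brownian motion (SRBM) backward from station to station. Corollary~\ref{cor:main} gives the limits of $\alpha_0$ and of the law under $\P_0$, and a necessary and sufficient condition for simultaneous events to persist.

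We apply these results to equally loaded tandem queues whose service times have span one and whose inter-arrival and service times have a common limiting mean $1/\mu$ and variance. For two stations,
\[
\alpha_0\to3\mu-\Big(\frac{9\sqrt3}{4\pi}-\frac23\Big)\mu^2,
\]
and the answer to (P2) is negative, although the limit under the Palm distribution of each single $N_k$ is the usual one (Theorem~\ref{thr:two}). For $d$ stations, the limit of $\alpha_0$ is of exact order $d^{1/3}$, while that of $\alpha_\all$ is $(d+1)\mu$ (Theorem~\ref{thr:long}).

The time-stationary limit is known from \cite{GZ,BL,BDM}, and we use it together with the process limit of \cite{Reim}. The BAR literature arranges its computations so that simultaneous events do no harm \cite{BDM,Miya,KMS}. We know of no earlier result on their rate. Brownian tandem queues are a form of last passage percolation \cite{GW,OY}, and our backward paths are then geodesics. The exponent $1/3$ corresponds to the non-coalescence probability of order $n^{-2/3}$ for adjacent geodesics. For exponential weights, this order was proved with integrable inputs in \cite{BSS,BBB}, and with stationary methods, up to a logarithm, in \cite{SS}. We follow the plan of \cite{SS} in the Brownian model, and avoid the logarithm by a second moment estimate. Related results on disjointness and coalescence in the Brownian model and its scaling limit are in \cite{Hamm,RSZZ,Zhan}.

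Section~\ref{sec:model} introduces the model and the genealogy of busy periods. Section~\ref{sec:main} answers (P1) and (P2). Section~\ref{sec:appl} treats tandem queues.

\section{Modeling assumptions and genealogy of busy periods}
\label{sec:model}

\subsection{Motivating example}
\label{sec:example}

Consider two stations in series with Poisson arrivals of rate $(1-r)/2$. At both stations, let a service time be $1$ with probability $4/5$ and $6$ with probability $1/5$. During a busy period, all completion instants of a server agree modulo $1$. Call this value its phase. Station 1 receives a new phase whenever it starts a busy period, while station 2 copies the current phase of station 1. Hence the two busy servers have the same phase exactly when station 2 started its busy period later than station 1.

Both busy periods have ages of order $r^{-2}$, so this event has a nontrivial limiting probability, which is a functional of the past of the SRBM. By Theorem~\ref{thr:two}, as $r\downarrow0$, about $28.7\%$ of the completions at station 2 coincide with a completion at station 1.

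\subsection{Framework for the networks}

Let $J=\{1,\dots,d\}$ be the set of stations, each with a single first-come first-served server and an unlimited waiting room. Let $K_e$ be the set of exogenous renewal streams. We call the members of $K=K_e\cup J$ \emph{clocks}. A \emph{cycle} of a clock is an inter-arrival time or a service time, and the clock releases one customer at the end of each cycle. Cycle lengths and routing decisions are mutually independent, and i.i.d.\ for each clock. Throughout the paper we assume that flows do not merge.
\begin{itemize}
\item[(M)] Each station $j$ receives customers from exactly one clock $j^*$, and the sequence $j,j^*,j^{**},\dots$ ends in $K_e$. A customer released by $j^*$ goes to $j$ with probability $p_j>0$. Each exogenous stream feeds one station $j$, with $p_j=1$.
\end{itemize}

We index a sequence of such networks by $r\downarrow0$, with fixed routing. Let $T_k^{(r)}>0$ be a cycle length of clock $k$, with distribution $F_k^{(r)}$ and mean $1/\mu_k^{(r)}$. The traffic equation reads $\alpha_k^{(r)}=\mu_k^{(r)}$ for $k\in K_e$ and $\alpha_j^{(r)}=p_j\alpha_{j^*}^{(r)}$ for $j\in J$. Let $L_j^{(r)}(t)$ be the number of customers at $j$, and let $R_k^{(r)}(t)$ be the remaining cycle length of $k$, which is $0$ for an idle server. We assume the following.
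\begin{itemize}
\item[(2.a)] $F_k^{(r)}$ converges in total variation to some $F_k$, and $\{(T_k^{(r)})^2\}$ is uniformly integrable. The mean and variance of $F_k$ are denoted by $1/\mu_k$ and $\sigma_k^2$.
\item[(2.b)] $\mu_j^{(r)}-\alpha_j^{(r)}=rb_j$ with $b_j>0$ for $j\in J$.
\item[(2.c)] Let $G_k$ be the closed subgroup of $\R$ generated by the support of $F_k$. Then $F_k^{(r)}(G_k)=1$ for all $r$, and $G_k=\R$ for $k\in K_e$.
\item[(2.d)] $(L^{(r)},R^{(r)})$ is positive Harris recurrent, and the matrix $\Sigma$ in \eqref{eq:Sigma} is positive definite.
\end{itemize}
Here, with $p_{kj}=p_j1(k=j^*)$,
\begin{equation}\label{eq:Sigma}
\Sigma_{ij}=\sum_{k\in K}\mu_k\big[p_{ki}(\delta_{ij}-p_{kj})+\mu_k^2\sigma_k^2(p_{ki}-\delta_{ki})(p_{kj}-\delta_{kj})\big],\qquad i,j\in J.
\end{equation}
Apart from (M), (2.c) and the mode of convergence in (2.a), these are the assumptions of \cite{BDM}. If $G_k=h_k\Z$ with $h_k>0$, we call $k$ \emph{lattice} with span $h_k$. A set of clocks is \emph{commensurable} if all its members are lattice and their spans have rational ratios.

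Each network is taken to be stationary on the whole time axis. For nonempty $A\subset K$, let $N_A^{(r)}$ count the instants at which all clocks in $A$ end a cycle. For bounded continuous $f$ on $\R_+^d$, put
\[
\Pi_A^{(r)}(f)=\E\int_{(0,1]}f(rL^{(r)}(t))\,N_A^{(r)}(dt).
\]
This is the intensity of $N_A^{(r)}$ times the Palm expectation of $f(rL^{(r)}(0))$. By inclusion and exclusion,
\begin{equation}\label{eq:incl}
\alpha_0^{(r)}\,\E_0^{(r)}\big[f(rL^{(r)}(0))\big]=\sum_{\emptyset\ne A\subset K}(-1)^{|A|-1}\Pi_A^{(r)}(f).
\end{equation}

\subsection{Framework for the Brownian limit}

We write $x(s,t)=x(t)-x(s)$ for increments. Let $Z^{(r)}(t)=rL^{(r)}(t/r^2)$, and let $Y_j^{(r)}(s,t)$ be $r\mu_j^{(r)}$ times the idle time of server $j$ in $(s/r^2,t/r^2]$. Theorem 2.1 of \cite{BDM} and the process limit of \cite{Reim} give
\begin{equation}\label{eq:FCLT}
(Z^{(r)},Y^{(r)})\Rightarrow(Z,Y)\quad\text{locally uniformly on }\R,
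\end{equation}
where $Z$ is the stationary SRBM
\begin{equation}\label{eq:SRBM}
Z_j(s,t)=\xi_j(s,t)+Y_j(s,t)-p_jY_{j^*}(s,t),\qquad j\in J.
\end{equation}
Here $\xi$ is a Brownian motion with covariance $\Sigma$ and drifts $p_jb_{j^*}-b_j$, the process $Y_j$ increases only when $Z_j=0$, and $Y_k=0$, $b_k=0$ for $k\in K_e$. The convergence is joint with that of the centered and scaled partial sums of cycle lengths and routing decisions. After any given time, $(Z,Y)$ is a function of the state at that time and the limits of these sums.

The law $\pi$ of $Z(0)$ is the unique stationary distribution and does not charge the boundary \cite{HW}. Since $\E Y_j(0,1)=b_j>0$, ergodicity shows that the zero set of $Z_j$ is unbounded below. Put
\[
g_j(t)=\sup\{s<t:Z_j(s)=0\}.
\]
We call $g$ a \emph{starting time} of $Z_j$ if $Z_j(g)=0$ and $Z_j>0$ on some interval $(g,g+\varepsilon)$.

\begin{lemma}\label{lem:regular}
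Almost surely, every starting time $g$ of every $Z_j$ has the following properties.
(i) $Z_{j^*}(g)>0$ if $j^*\in J$.
(ii) $g$ is not a starting time of another coordinate.
(iii) $Y_j(g-\varepsilon,g)>0$ for all $\varepsilon>0$.
\end{lemma}

\begin{proof}
We first prove the following fact for a nondegenerate planar Brownian motion $(\zeta,\zeta')$ with drift.
\begin{itemize}
\item[($*$)] Almost surely, no local minimum time $g$ of $\zeta$ satisfies $\zeta'(g,g+u)\ge0$ for all small $u>0$.
\end{itemize}
It suffices to consider the minimum time $g$ over an interval with rational endpoints, and the drift can be removed by a change of measure. Write $\zeta'=c\zeta+\zeta''$, where $\zeta''$ is a nondegenerate Brownian motion independent of $\zeta$. The path of $\zeta$ after $g$ is a rescaled Brownian meander \cite{Deni}, so $\zeta(g,g+u)/\sqrt u$ is tight as $u\downarrow0$. Hence it is almost surely bounded along some $\zeta$-measurable sequence $u_n\downarrow0$. Given $\zeta$, Blumenthal's zero-one law yields $\liminf_n\zeta''(g,g+u_n)/\sqrt{u_n}=-\infty$. This proves ($*$).

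Let $g$ be a starting time of $Z_j$, and let $C=\{j,j^*,\dots,a\}$ be the longest upstream chain of stations which are all empty at $g$. Then $Y_{a^*}$ is constant near $g$. Put $c_j=1$ and $c_{k^*}=p_kc_k$, and let $\zeta=\sum_{k\in C}c_k\xi_k$. By \eqref{eq:SRBM}, for $s,t$ near $g$,
\[
\sum_{k\in C}c_kZ_k(s,t)=\zeta(s,t)+Y_j(s,t).
\]
The process $\sum_Cc_kZ_k$ is nonnegative and vanishes at $g$, while $Y_j$ is nondecreasing and is constant just after $g$. Hence $g$ is a local minimum time of $\zeta$. Moreover,
\[
\xi_j(g,g+u)=Z_j(g+u)+p_jY_{j^*}(g,g+u)\ge0
\]
for small $u$. If $C\ne\{j\}$, then $(\zeta,\xi_j)$ is nondegenerate by (2.d), which contradicts ($*$). This proves (i), and shows that $g$ is a local minimum time of $\xi_j$. Applying ($*$) to $(\xi_i,\xi_j)$ gives (ii).

If (iii) fails, then by (i) there are rationals $q<g<q'$ such that $Y_j$ and $Y_{j^*}$ are constant on $[q,q']$. Then $\min_{t\in[q,q']}\xi_j(q,t)=-Z_j(q)$. This has probability zero, because the left side is atomless and independent of the right side.
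\end{proof}

\begin{definition}\label{dfn:tree}
For $j\in J$, put $\gamma_{j,j}=g_j(0)$, and put $\gamma_{j,k^*}=g_{k^*}(\gamma_{j,k})$ as long as $k^*\in J$. Let $A\subset J$. For each station $k$, partition those $j\in A$ for which $\gamma_{j,k}$ is defined according to its value. A \emph{node} is a pair $v=(k,B)$ with $B$ a block of this partition, and $\gamma_v$ is the common value on $B$. The set $\sr T_A$ of all nodes is the \emph{genealogy} of $A$. If $k^*\in J$, the \emph{parent} $v^*$ of $v$ is the node $(k^*,B')$ with $B'\supset B$.
\end{definition}

The genealogy takes finitely many values. By Lemma~\ref{lem:regular}, the times $\gamma_v$ are distinct, and $\gamma_{v^*}<\gamma_v<0$. We apply the same definition to $L^{(r)}$ on the event that all servers are busy at time $0$, whose probability tends to one. We denote the result by $\sr T_A^{(r)}$, and its unscaled times by $\tau_v^{(r)}$.

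For $v=(k,B)$, the time $\tau_v^{(r)}$ starts a busy period of $k$, so it ends a cycle of $k^*$. If $k^*\in J$, that cycle belongs to the busy period started at $\tau^{(r)}_{v^*}$. With the convention $\tau_{v^*}^{(r)}=0$ for $k^*\in K_e$, we therefore have
\begin{equation}\label{eq:offset}
\tau_v^{(r)}-\tau_{v^*}^{(r)}\in G_{k^*}.
\end{equation}

\begin{lemma}\label{lem:tree}
In a version of \eqref{eq:FCLT} with almost sure convergence, $\sr T_A^{(r)}=\sr T_A$ for all small $r$, and $r^2\tau_v^{(r)}\to\gamma_v$ for all nodes $v$, almost surely.
\end{lemma}

\begin{proof}
Let $t_r\to t$ with $Z_k(t)>0$, and let $g=g_k(t)$. For small $\varepsilon>0$ and then small $r$, the process $Z_k^{(r)}$ is positive on $[g+\varepsilon,t+\varepsilon]$, and $Y_k^{(r)}(g-\varepsilon,g)>0$ by Lemma~\ref{lem:regular}(iii). So the last zero of $Z_k^{(r)}$ before $t_r$ tends to $g$. It also follows that two such sequences eventually lie in one busy period if their limits lie in one excursion, and eventually lie in different busy periods otherwise. By Lemma~\ref{lem:regular}(i), this applies at each step of Definition~\ref{dfn:tree}.
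\end{proof}

\begin{definition}\label{dfn:V}
Let $A\subset J$ with $|A|\ge2$, and write $\one_B\in\R^A$ for the indicator vector of $B$. Let $\Lambda_A$ be the closed subgroup of $\R^A$ generated by
\[
G_j\one_{\{j\}}\quad(j\in A),\qquad G_{k^*}\one_B\quad((k,B)\in\sr T_A).
\]
Fix $j_0\in A$, and regard the section $\{x\in\Lambda_A:x_{j_0}=0\}$ as a subgroup of $\R^{|A|-1}$. Let $V_A$ be the volume of its fundamental cell if it is discrete, and let $V_A=0$ otherwise. For the other nonempty $A\subset K$, put $V_A=1$ if $|A|=1$, and $V_A=0$ if $|A|\ge2$ and $A$ meets $K_e$.
\end{definition}

The blocks of the nodes with $k^*\in K_e$ partition $A$, so $\Lambda_A$ contains $\R\one_A$. Hence $V_A$ does not depend on $j_0$. For $|A|\ge2$, it vanishes unless $A$ is commensurable.

\section{Main results}
\label{sec:main}

Put $\mu_A=\prod_{k\in A}\mu_k$.

\begin{theorem}\label{thr:main}
Assume (M) and (2.a)--(2.d). For every nonempty $A\subset K$ and every bounded continuous $f$,
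\begin{equation}\label{eq:main}
\lim_{r\downarrow0}\Pi_A^{(r)}(f)=\mu_A\,\E\big[V_Af(Z(0))\big].
\end{equation}
\end{theorem}

\begin{remark}\label{rem:pair}
For two stations $i$ and $j$, the limiting rate of common completions is $\mu_i\mu_j\E V_{\{i,j\}}$. Here $V_{\{i,j\}}$ is the greatest common divisor of the spans of all stations visited by the two backward paths, up to and including their first common excursion. It is $0$ if there is no common excursion or if these stations are not commensurable.
\end{remark}

The first step is to average over a long but fixed time interval. For commensurable $A$ with $|A|\ge2$, put
\[
M_A=\prod_{j\in A}h_j\Z,\qquad\Lambda_A^0=M_A+\R\one_A,\qquad V_A^0=\frac{\prod_{j\in A}h_j}{\mathrm{lcm}(h_j:j\in A)}.
\]
The group $\Lambda^0_A$ is closed, and $V_A^0$ is the cell volume of its section. For $y\in\R_+^K$, let $w_A(y)=V_A^0\,1((y_j)_{j\in A}\in\Lambda_A^0)$. For $|A|=1$ let $w_A=1$, and for all remaining $A$ let $w_A=0$.

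\begin{lemma}\label{lem:average}
For bounded Lipschitz $f$,
\[
\Pi_A^{(r)}(f)=\mu_A\E\big[f(rL^{(r)}(0))\,w_A(R^{(r)}(0))\big]+o(1).
\]
\end{lemma}

\begin{proof}
Fix $T>0$. By stationarity, $\Pi_A^{(r)}(f)=T^{-1}\E\int_{(0,T]}f(rL^{(r)}(t))N_A^{(r)}(dt)$. The number of cycles of a clock ending in $(0,T]$ is at most one plus a renewal count, so its second moment is bounded as $r\downarrow0$. Since $\min_jL_j^{(r)}(0)\to\infty$ in probability, no station empties in $[0,T]$ with probability tending to one. By (2.a), the cycle lengths drawn in $(0,T]$ can be coupled to agree, with probability tending to one, with independent samples from the $F_k$'s. Hence
\[
\Pi_A^{(r)}(f)=\E\big[f(rL^{(r)}(0))\,w_{A,T}(R^{(r)}(0))\big]+o(1),
\]
where $Tw_{A,T}(y)$ is the mean number of common points in $(0,T]$ of independent renewal processes with laws $F_k$ and first points $y_k$, $k\in A$. The vectors $R^{(r)}(0)$ are tight, because $\P(R_k^{(r)}(0)>x)=\alpha_k^{(r)}\E(T_k^{(r)}-x)^+$. It remains to show that $w_{A,T}\to\mu_Aw_A$ as $T\to\infty$, boundedly and uniformly on bounded sets.

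Boundedness and the case $|A|=1$ follow from the elementary renewal theorem. Let $|A|\ge2$, and let $u_k(x)$ be the mass at $x$ of the renewal measure of $F_k$. If some $k\in A$ is nonlattice, then $u_k(x)\to0$ by Blackwell's theorem. Conditioning on the other processes shows that the limit is $0$. Two lattice processes with incommensurable spans have at most one common point, so the limit is again $0$. Finally, let $A$ be commensurable. The set $\bigcap_{j\in A}(y_j+h_j\Z)$ is nonempty exactly when $(y_j)_{j\in A}\in\Lambda_A^0$, and then it is a progression with step $\mathrm{lcm}(h_j:j\in A)$. Along it, $\prod_ju_j(t-y_j)\to\prod_jh_j\mu_j$ by the lattice renewal theorem.
\end{proof}

The next lemma says that the phases are as uniform as \eqref{eq:offset} permits. Let $A$ be commensurable with $|A|\ge2$, and let $\phi^{(r)}\in\R^A$ be the vector of starting instants of the busy periods in progress at time $0$. By telescoping,
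\begin{equation}\label{eq:phi}
\phi^{(r)}=\sum_{v=(k,B)\in\sr T_A^{(r)}}\big(\tau_v^{(r)}-\tau_{v^*}^{(r)}\big)\one_B.
\end{equation}
Fix a possible value $\sr T$ of the genealogy, and let $\Lambda$ be the corresponding value of $\Lambda_A$. By \eqref{eq:offset}, $\phi^{(r)}\in\Lambda$ on $\{\sr T_A^{(r)}=\sr T\}$.

\begin{lemma}\label{lem:Haar}
For bounded continuous $f\ge0$, the measures
\[
\E\big[f(rL^{(r)}(0));\ \sr T_A^{(r)}=\sr T,\ \phi^{(r)}+M_A\in\cdot\,\big]
\]
on the compact group $\Lambda/M_A$ converge weakly to $\E[f(Z(0));\sr T_A=\sr T]$ times the Haar probability measure.
\end{lemma}

\begin{proof}
The total masses converge by Lemma~\ref{lem:tree}. Let $\theta\in\prod_j(2\pi/h_j)\Z$ be such that $e^{\ii\langle\theta,\cdot\rangle}$ is not identically $1$ on $\Lambda$. We must show that the corresponding Fourier coefficient tends to $0$. Put $\theta_B=\langle\theta,\one_B\rangle$, and call a node $(k,B)$ \emph{active} if $\theta_BG_{k^*}\not\subset2\pi\Z$. There is at least one active node, and only active nodes in \eqref{eq:phi} contribute to $e^{\ii\langle\theta,\phi^{(r)}\rangle}$.

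\emph{Localization.} For $\delta>0$ and distinct negative numbers $a_w\in\delta\Z$, $w\in\sr T$, let
\[
\sr E=\{\sr T_A=\sr T,\ \gamma_w\in(a_w,a_w+\delta)\text{ for all }w\},
\]
and define $\sr E^{(r)}$ in the same way with $r^2\tau_w^{(r)}$. Almost surely the $\gamma_w$'s are distinct and avoid $\delta\Z$. So, for small $\delta$, finitely many disjoint events $\sr E$ of positive probability cover $\{\sr T_A=\sr T\}$ up to an arbitrarily small probability. By Lemma~\ref{lem:tree}, it suffices to prove for each of them that
\[
m_r=\E\big[f(rL^{(r)}(0))e^{\ii\langle\theta,\phi^{(r)}\rangle};\sr E^{(r)}\big]\to0.
\]
Let $v=(k,B)$ be the active node with the largest $a_v$, and put $a=a_v$. On $\sr E^{(r)}$, each $\tau_w^{(r)}$ is the start of the busy period in progress at time $(a_w+\delta)/r^2$ at the station of $w$. The other active nodes, and the parents of all active nodes, satisfy $a_w+\delta\le a$. Hence
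\[
e^{\ii\langle\theta,\phi^{(r)}\rangle}=H_r\exp(\ii\theta_B\tau_v^{(r)})\quad\text{on }\sr E^{(r)},
\]
where $|H_r|=1$ and $H_r$ is a function of the queue lengths up to time $a/r^2$.

\emph{Insertion of one cycle.} We may generate the network after time $a/r^2$ as follows. The cycles of clock $k^*$ which begin after this time take successive tickets from an i.i.d.\ list. A ticket specifies the length of the cycle, and the whole further route and service times of the customer released at its end. All other variables are drawn independently of the list.

Construct a second network, marked by a prime, by putting one extra independent ticket at the head of the list and changing nothing else. Let $T'$ be the cycle length on this ticket. The two networks have the same law and the same $H_r$, and $T'$ is independent of the first network.

By (M) and the service order, the sequences of cycle lengths and routing decisions used by any clock in the two networks differ by the insertion of at most one term. Their centered and scaled partial sums therefore differ by $o(1)$. So the two networks converge jointly to the same $(Z,Y)$, and Lemma~\ref{lem:tree} applies to both. We claim that
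\begin{equation}\label{eq:shift}
\tau_v'^{(r)}=\tau_v^{(r)}+T'\quad\text{on }\sr E^{(r)},\text{ outside an event of probability }o(1).
\end{equation}

Take an almost surely convergent version and work on $\sr E$. By Lemma~\ref{lem:regular}, there is $\eta>0$ such that $Y_k(a+\eta,\gamma_v-\eta)>0$ and, if $k^*\in J$, $Z_{k^*}>0$ on $[a,\gamma_v+\eta]$. For small $r$, clock $k^*$ then runs without interruption over the scaled interval $[a,\gamma_v+\eta]$ in both networks. In this interval, the customers with original tickets reach station $k$ exactly $T'$ later in the second network, with the same service times.

Their waiting times at $k$ thus obey one Lindley recursion from two initial values. The two solutions are ordered, and they agree once the larger has reached $0$. With probability tending to one, the first of these customers arrives before the scaled time $a+\eta$. Server $k$ idles during $(a+\eta,\gamma_v-\eta)$ in both networks, so the solutions agree before $\gamma_v-\eta/2$. From then on, the same customers start busy periods in both networks. Since $r^2\tau_v^{(r)}$ and $r^2\tau_v'^{(r)}$ both tend to $\gamma_v$, and each is the last start before $a+\delta$, they belong to the same customer. This proves \eqref{eq:shift}.

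Computing $m_r$ in the second network and using \eqref{eq:shift}, we get
\[
m_r=m_r\,\E[e^{\ii\theta_BT'}]+o(1).
\]
The last expectation tends to $\int e^{\ii\theta_Bx}F_{k^*}(dx)$, which is not $1$ because $v$ is active. Hence $m_r\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:main}]
We may assume that $f$ is nonnegative and Lipschitz. If $|A|=1$ or $A$ is not commensurable, then \eqref{eq:main} follows from Lemma~\ref{lem:average}. Otherwise, $R_j^{(r)}(0)-\phi_j^{(r)}\in h_j\Z$ for each busy server $j\in A$, so
\[
w_A(R^{(r)}(0))=V_A^0\,1(\phi^{(r)}\in\Lambda_A^0)
\]
when all servers are busy. Fix $\sr T$ and $\Lambda$ as above. If the index $[\Lambda:\Lambda_A^0]$ is finite, then $\Lambda_A^0/M_A$ is open and closed in $\Lambda/M_A$, and its Haar measure is $1/[\Lambda:\Lambda_A^0]=V_A/V_A^0$. If the index is infinite, then it is a closed null set, and $V_A=0$. In both cases it is a continuity set of measure $V_A/V_A^0$. We apply Lemma~\ref{lem:Haar} and sum over $\sr T$.
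\end{proof}

We can now answer (P1) and (P2). Put $\Gamma=\sum_{\emptyset\ne A\subset K}(-1)^{|A|-1}\mu_AV_A$.

\begin{corollary}\label{cor:main}
Assume (M) and (2.a)--(2.d).
\begin{itemize}
\item[(i)] Under the Palm distribution of each single clock, the law of $rL^{(r)}(0)$ converges to $\pi$.
\item[(ii)] $\alpha_0^{(r)}\to\E\Gamma$, and the law of $rL^{(r)}(0)$ under $\P_0^{(r)}$ converges to $\pi_0=\E[\Gamma;Z(0)\in\cdot\,]/\E\Gamma$.
\item[(iii)] $\lim_r(\alpha_\all^{(r)}-\alpha_0^{(r)})>0$ if and only if $\{j,j^*\}$ is commensurable for some $j\in J$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) is the case $|A|=1$. Part (ii) follows from \eqref{eq:incl}, where $\E\Gamma>0$ because $\alpha_0^{(r)}\ge\alpha_k^{(r)}$.

The difference in (iii) lies between the maximum and the sum of $\Pi_A^{(r)}(1)$ over all pairs $A$. Suppose that no $\{j,j^*\}$ is commensurable. In any pair $A$ of stations, one member $j$ is not upstream of the other, and then $(j,\{j\})\in\sr T_A$. Since $G_j+G_{j^*}$ is dense, $V_A=0$.

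Conversely, let $A=\{j,j^*\}$ be commensurable. Then $V_A>0$ on $\{g_{j^*}(0)<g_j(0)\}$. By Lemma~\ref{lem:regular}(i), $g_{j^*}(t)<g_j(t)$ on an interval after each starting time of $Z_j$. So this event has positive probability by stationarity.
\end{proof}

\begin{remark}
Lemma~\ref{lem:average} does not use (M), but the rest of the argument does. If flows merge, one must also determine which flow starts a long busy period. We make no claim for that case.
\end{remark}

\section{Applications to tandem queues}
\label{sec:appl}

In this section we assume (2.a)--(2.d) and the following condition.
\begin{itemize}
\item[(4.a)] $K_e=\{0\}$, $j^*=j-1$ and $p_j=1$. Every station is lattice with span $1$. The distributions $F_0,\dots,F_d$ have a common mean $1/\mu$ and a common variance $\sigma^2>0$, and $b_j=\mu^3\sigma^2$ for all $j$.
\end{itemize}
Any common value of the $b_j$'s reduces to this one by rescaling $r$. The example of Section~\ref{sec:example} satisfies (4.a). Note that $\mu<1$.

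Put $s_j=-\gamma_{j,1}$. Since each $g_k$ is nondecreasing, $s_1\le s_2\le\cdots$. For $A\subset J$, Definition~\ref{dfn:V} gives $V_A=1$ if $s_j$ is constant on $A$, and $V_A=0$ otherwise. Hence
\begin{equation}\label{eq:Gamma}
\Gamma=\mu+\sum_C\big(1-(1-\mu)^{|C|}\big),
\end{equation}
where $C$ runs over the level sets of $j\mapsto s_j$.

We recall the Brownian queue. Let the input $\ms A$ and the service process $\ms S$ be independent Brownian motions with unit variance, and let the drift of $\ms S$ exceed that of $\ms A$ by $\beta>0$. Such processes are always identified with their increments on $(-\infty,0]$. The content $q$, regulator $y$, output $\ms A'$ and dual service process $\ms S'$ are
\[
q(t)=\sup_{s\le t}(\ms A-\ms S)(s,t),\quad y=q-\ms A+\ms S,\quad\ms A'=\ms A-q=\ms S-y,\quad\ms S'=\ms A+y.
\]
We use the Brownian Burke theorem \cite{OY}, where $\Exp(\beta)$ is the exponential law with rate $\beta$.
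\begin{itemize}
\item[(B)] $q(0)$, $\ms A'$ and $\ms S'$ are independent, $q(0)\sim\Exp(\beta)$, and $(\ms A',\ms S')$ has the law of $(\ms A,\ms S)$.
\end{itemize}

A \emph{$\beta$-line} is an infinite series of such queues with input $\ms A_0$ of drift $-\beta$ and independent driftless service processes $\ms S_1,\ms S_2,\dots$. Denote the content, regulator, output and dual service process of its $j$-th queue by $Z_j,Y_j,\ms A_j,\ms U_j$. By (B) and induction, all $Z_j(0)$ and $\ms U_j$ are independent, $Z_j(0)\sim\Exp(\beta)$, and $\ms U_j$ is a standard Brownian motion. After a linear change of time, which does not affect $\Gamma$ or $Z(0)$, our SRBM consists of the first $d$ queues of a $1$-line.

\subsection{Two stations}

\begin{theorem}\label{thr:two}
Assume (2.a)--(2.d) and (4.a) with $d=2$. Then
\[
\kappa\equiv\P(s_1=s_2)=\frac{9\sqrt3}{4\pi}-\frac23=0.5738\ldots,
\]
and $\alpha_0^{(r)}\to3\mu-\kappa\mu^2$. The limit $\pi_0$ differs from $\pi$. Specifically,
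\begin{equation}\label{eq:mean}
\int z_2\,\pi_0(dz)=\frac{3-(1-\kappa)\mu}{3-\kappa\mu}>1=\int z_2\,\pi(dz).
\end{equation}
\end{theorem}

\begin{proof}
We have $\{s_1=s_2\}=\{g_1(0)<g_2(0)\}$ and $\Gamma=3\mu-\mu^21(s_1=s_2)$. Going backward from $0$ until one coordinate vanishes, both regulators are constant, so
\[
Z(-s)=Z(0)+\big((\ms U_2-\ms U_1)(-s,0),\ (\ms A_2-\ms U_2)(-s,0)\big).
\]
By (B), given $Z(0)$ the right side is a Brownian motion with generator
\[
\sr G=\partial_1^2+\partial_2^2-\partial_1\partial_2-\partial_2.
\]
Thus $u(z)=\P(s_1=s_2\mid Z(0)=z)$ is the probability that this motion leaves the quadrant through $\{z_2=0\}$. It solves $\sr Gu=0$, with $u=1$ on $\{z_2=0\}$ and $u=0$ on $\{z_1=0\}$. By Corollary~\ref{cor:main}, $\pi_0$ has density
\begin{equation}\label{eq:density}
\frac{3-\mu u(z)}{3-\kappa\mu}\,e^{-z_1-z_2}.
\end{equation}

Let $\omega=\pi/3$, and introduce polar coordinates by $z_1=\sqrt3\rho\sin(\omega-\theta)$ and $z_2=\sqrt3\rho\sin\theta$, where $0<\theta<\omega$. Then
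\[
dz=\tfrac{3\sqrt3}2\rho\,d\rho\,d\theta,\qquad z_1+z_2=\rho\cos\theta+\rho\cos(\omega-\theta),\qquad3\sr G=\Delta-2\partial_e,
\]
where $e$ is the unit vector at angle $\omega$. So $w=e^{-\rho\cos(\omega-\theta)}u$ solves $\Delta w=w$, with boundary values $e^{-\rho\cos\omega}$ at $\theta=0$ and $0$ at $\theta=\omega$.

We use three standard facts on the modified Bessel function $K_{\ii\nu}$, valid for $\nu>0$ and $0<x<\pi/2$:
\begin{gather*}
|K_{\ii\nu}(\rho)|\le e^{-x\nu}K_0(\rho\cos x),\qquad\frac2\pi\int_0^\infty K_{\ii\nu}(\rho)\cosh(\nu x)\,d\nu=e^{-\rho\cos x},\\
\int_0^\infty e^{-\rho\cos x}K_{\ii\nu}(\rho)\,d\rho=\frac{\pi\sinh\nu x}{\sin x\,\sinh\pi\nu}.
\end{gather*}
They give the Kontorovich--Lebedev representation
\begin{equation}\label{eq:w}
w(\rho,\theta)=\frac2\pi\int_0^\infty K_{\ii\nu}(\rho)\cosh(\nu\omega)\frac{\sinh\nu(\omega-\theta)}{\sinh\nu\omega}\,d\nu.
\end{equation}
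Indeed, both sides solve $\Delta w=w$ with the same boundary values, and both are $o(1/\rho)$ at $0$ and at $\infty$. By the maximum principle, their difference is bounded in modulus by the positive harmonic function $\varepsilon\rho^{-1}\cos(\theta-\omega/2)$ for every $\varepsilon>0$.

Now $\kappa=\frac{3\sqrt3}2\iint we^{-\rho\cos\theta}\rho\,d\rho\,d\theta$. Put $f_1=\sinh(\nu\theta)/\sin\theta$ and $f_2=\sinh(\nu(\omega-\theta))/\sin\theta$. Differentiating the third fact gives
\[
\int_0^\infty\rho e^{-\rho\cos\theta}K_{\ii\nu}(\rho)\,d\rho=\frac{\pi f_1'(\theta)}{\sin\theta\,\sinh\pi\nu}.
\]
Since $2f_2f_1'=(f_1f_2)'+\nu\sinh(\nu\omega)/\sin^2\theta$, we have
\[
2\int_0^\omega f_2f_1'\,d\theta=\nu^2\cosh\nu\omega-\nu\cot\omega\,\sinh\nu\omega.
\]
The first fact justifies Fubini's theorem, and we obtain
\begin{equation}\label{eq:kappa}
\kappa=\frac{3\sqrt3}2\int_0^\infty\frac{\nu\cosh\nu\omega}{\sinh\pi\nu}\Big(\nu\coth\nu\omega-\frac1{\sqrt3}\Big)d\nu.
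\end{equation}
Here $\int_0^\infty\nu\cosh(\nu\omega)/\sinh(\pi\nu)\,d\nu=1/(4\cos^2(\omega/2))=1/3$. With $x=\nu\omega$, the other term of the integral is
\begin{align*}
\frac{27}{\pi^3}\int_0^\infty\frac{x^2\cosh^2x}{\sinh x\,\sinh3x}\,dx
&=\frac9{\pi^3}\int_0^\infty\Big(\frac{x^2}{\sinh^2x}-\frac{x^2}{2\cosh2x+1}\Big)dx\\
&=\frac9{\pi^3}\Big(\frac{\pi^2}6-\frac{\pi^3}{81\sqrt3}\Big),
\end{align*}
where we used $\int_0^\infty y^2(\cosh y+\cos\omega)^{-1}dy=\omega(\pi^2-\omega^2)/(3\sin\omega)$. Hence $\kappa=\frac{3\sqrt3}2\big(\frac3{2\pi}-\frac4{9\sqrt3}\big)$, as claimed.

Finally, let $\varphi=z_1z_2e^{-z_1-z_2}$. The formal adjoint of $\sr G$ satisfies $\sr G^*\varphi=-(1+z_2)e^{-z_1-z_2}$. We integrate $\varphi\,\sr Gu=0$ by parts. The corner does not contribute, by the standard gradient estimate $|\nabla u|\le C(1+1/|z|)$. The only boundary term is $\int_0^\infty u\,\partial_2\varphi(z_1,0)\,dz_1=1$. Thus $\int(1+z_2)u\,d\pi=1$, that is, $\int z_2u\,d\pi=1-\kappa$. With \eqref{eq:density} and $\kappa>1/2$, this proves \eqref{eq:mean}.
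\end{proof}

\subsection{A long line}

\begin{theorem}\label{thr:long}
There are universal constants $0<c<C<\infty$ such that, under (2.a)--(2.d) and (4.a), for every $d\ge1$,
\[
c\mu\,d^{1/3}\le\lim_{r\downarrow0}\alpha_0^{(r)}\le Cd^{1/3},\qquad\text{whereas}\qquad\lim_{r\downarrow0}\alpha_\all^{(r)}=(d+1)\mu.
\]
\end{theorem}

Let $n_d$ be the number of distinct values among $s_1,\dots,s_d$. By \eqref{eq:Gamma}, $\mu n_d\le\Gamma\le1+n_d$. So we must show that $\E n_d$ is of order $d^{1/3}$. Below, $c$ and $C$ are universal constants which may change from line to line.

In a $\beta$-line, let $u_0\le u_1\le\dots\le u_j=0$. Substituting $\ms S_i=\ms A_i+Y_i$, $\ms U_i=\ms A_{i-1}+Y_i$ and $\ms A_{i-1}-\ms A_i=Z_i$, we get
\begin{align}
\sum_{i\le j}Z_i(0)-\ms A_0(u_0,0)+\sum_{i\le j}\ms S_i(u_{i-1},u_i)&=\sum_{i\le j}Z_i(u_{i-1})+\sum_{i\le j}Y_i(u_{i-1},u_i),\label{eq:primal}\\
\sum_{i<j}Z_i(0)-\ms A_0(u_0,0)+\sum_{i\le j}\ms U_i(u_{i-1},u_i)&=\sum_{i<j}Z_i(u_i)+\sum_{i\le j}Y_i(u_{i-1},u_i).\label{eq:dual}
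\end{align}
Both right sides are nonnegative. Define the last passage value
\[
D_j^{\ms S}(s)=\max\Big\{-\sum_{i\le j}\ms S_i(u_{i-1},u_i):-s=u_0\le\dots\le u_j=0\Big\},
\]
and define $D_j^{\ms U}$ similarly. The right side of \eqref{eq:primal} vanishes for $u_{i-1}=\gamma_{j,i}$. Hence
\begin{equation}\label{eq:LPP}
\sum_{i\le j}Z_i(0)=\max_{s\ge0}\big[\ms A_0(-s,0)+D_j^{\ms S}(s)\big],\quad\text{and $s_j$ is a maximizer}.
\end{equation}

We need three lemmas. The first uses the generating function method of \cite{EJS}; see also \cite{LNS}.

\begin{lemma}\label{lem:exit}
In a $\beta$-line with $\beta\in[1/2,3/2]$,
\[
\P(|s_j-j/\beta^2|>\eta j)\le2e^{-c\eta^3j},\qquad0<\eta\le1,\ j\ge1.
\]
\end{lemma}

\begin{proof}
Write $\ms A_0(-s,0)=\zeta(s)-\beta s$, and fix $t>0$. For $x,y>0$, let
\begin{align*}
H_-(x)&=\max_{s\le t}\big[\zeta(s)-\zeta(t)+x(t-s)+D_j^{\ms S}(s)\big],\\
H_+(y)&=\max_{s\ge t}\big[\zeta(s)-\zeta(t)-y(s-t)+D_j^{\ms S}(s)\big],
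\end{align*}
and let $H(x,y)=H_-(x)\vee H_+(y)$. With $\tilde\zeta(s)=\zeta(s)+(y-x)(s\wedge t)$,
\[
H(x,y)=\max_s\big[\tilde\zeta(s)-ys+D_j^{\ms S}(s)\big]-\tilde\zeta(t)+yt.
\]
If $\tilde\zeta$ is replaced by $\zeta$, this maximum is a sum of $j$ independent $\Exp(y)$ variables by \eqref{eq:LPP}. The Cameron--Martin formula therefore gives
\[
\E e^{(y-x)H(x,y)}=e^{\psi(y)-\psi(x)},\qquad\psi(x)=j\log x+tx^2/2.
\]

Let $\delta=\eta/512$, $t=j/\beta^2+\eta j$ and $y=\beta-\delta$. The function $H_-$ is nondecreasing and $H_+$ is nonincreasing. On $\{s_j>t\}$ we have $H_-(\beta)\le H_+(\beta)$, so $H(y-\delta,y)=H(y+\delta,y)$. By the Cauchy--Schwarz inequality,
\[
\P(s_j>t)^2\le\E e^{\delta H(y-\delta,y)}\,\E e^{-\delta H(y+\delta,y)}=e^{2\psi(y)-\psi(y-\delta)-\psi(y+\delta)}\le e^{-\delta^2\eta j/2},
\]
because $\psi''(x)=t-j/x^2\ge\eta j/2$ on $[\beta-2\delta,\beta]$.

For the lower tail, take $t=j/\beta^2-\eta j$, which may be assumed positive, and $x=\beta+\delta$. On $\{s_j<t\}$ we have $H(x,x+\delta)=H(x,x-\delta)$. Since $\psi''\le-\eta j/2$ on $[\beta,\beta+2\delta]$, the same bound follows.
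\end{proof}

The second lemma is a form of the geodesic duality of \cite{Pime}. In the $1$-line, put $E_k=Z_{k-1}(0)$ and $\nabla_k(s)=D_k^{\ms U}(s)-D_{k-1}^{\ms U}(s)$ for $k\ge2$. The $E_k$'s are i.i.d.\ $\Exp(1)$ and independent of the $\ms U_k$'s.

\begin{lemma}\label{lem:dual}
Each $\nabla_k(s)$ is nondecreasing in $s$. If $s_{\ell-1}<s<s_\ell$, then
\[
\sum_{k=\ell+1}^{\ell+m}(\nabla_k(s)-E_k)\le0\quad(m\ge1),\qquad\sum_{k=\ell-m+1}^{\ell}(\nabla_k(s)-E_k)\ge0\quad(1\le m<\ell).
\]
\end{lemma}

\begin{proof}
For $s<s'$, maximizing paths for $D_k^{\ms U}(s)$ and $D_{k-1}^{\ms U}(s')$ must meet. Exchanging their parts after a meeting point gives $D_k^{\ms U}(s)+D_{k-1}^{\ms U}(s')\le D_k^{\ms U}(s')+D_{k-1}^{\ms U}(s)$. This is the first claim.

Let $u_0=-s$, and let $u_i$ be the first zero of $Z_i$ at or after $u_{i-1}$, for $i<\ell$. Since $u_0<\gamma_{\ell-1,1}$, induction gives $u_i\le\gamma_{\ell-1,i}<0$. If $Z_\ell$ had a zero in $[u_{\ell-1},0]$, then backward induction would give $\gamma_{\ell,i}\ge u_i$ for all $i<\ell$, contradicting $s<s_\ell$. Hence the right side of \eqref{eq:dual} vanishes for $j=\ell$ and these $u_i$'s, with $u_\ell=0$. It follows that $j=\ell$ maximizes $D_j^{\ms U}(s)-\sum_{i<j}Z_i(0)$, which is the second claim.
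\end{proof}

The third lemma is a Brownian version of the queueing couplings in \cite{FS,BBS}. It rests on the interchange of two servers, an idea going back to \cite{Webe}.

\begin{lemma}\label{lem:couple}
Let $0<\varepsilon\le1/2$. With additional independent randomness, one can construct a $(1-\varepsilon)$-line and a $(1+\varepsilon)$-line, both having $\ms U_1,\ms U_2,\dots$ as service processes, and variables $I_k\sim\Exp(1+\varepsilon)$ and $Q_k\sim\Exp(2\varepsilon)$, with the following properties. The respective contents $\ol Z_k$ and $\ul Z_k$ at time $0$ satisfy
\begin{equation}\label{eq:rec}
\ul Z_k=\ol Z_k\wedge Q_k,\qquad Q_{k-1}=I_k+(Q_k-\ol Z_k)^+.
\end{equation}
For each $k$, the variables $\ol Z_1,\dots,\ol Z_k,I_1,\dots,I_k,Q_k$ and the sequence $(\ul Z_i)_{i>k}$ are mutually independent.
\end{lemma}

\begin{proof}
For a single Brownian queue and $s\le u\le t$,
\begin{align*}
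-\ms A(s,u)-\ms S(u,t)&=-\ms A(s,t)+q(t)-q(u)-y(u,t),\\
-\ms S'(s,u)-\ms A'(u,t)&=-\ms A(s,t)+q(t)-q(u)-y(s,u).
\end{align*}
Since $y$ increases only when $q=0$, both expressions have the same maximum over $u$, namely $M(s,t)=-\ms A(s,t)+q(t)-\min_{[s,t]}q$. By the formula \eqref{eq:LPP} for two queues, which holds at every time $t$, servers $(\ms A,\ms S)$ in series and servers $(\ms S',\ms A')$ in series have the same total content for a common stable input. Hence they have the same output. Also, one of $y(s,t)$ and $\min_{[s,t]}q$ is zero, so
\begin{equation}\label{eq:max}
-\ms A(s,t)=\max\{-\ms S'(s,t),\ M(s,t)-q(t)\}.
\end{equation}

Take new independent Brownian motions $\ms V_0$ and $\ms B_0$ with drifts $-(1-\varepsilon)$ and $-(1+\varepsilon)$. We make four constructions.
\begin{itemize}
\item Feed $\ms V_0$ to the servers $\ms U_1,\ms U_2,\dots$. This gives contents $\ol Z_k$, outputs $\ms V_k$ and dual service processes $\ms U_k'$.
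\item Feed $\ms B_0$ to the servers $\ms U_1',\ms U_2',\dots$. This gives contents $I_k$ and outputs $\ms B_k$.
\item For each $k\ge0$, feed $\ms B_k$ to the server $\ms V_k$. This gives content $Q_k$ and output $\ms C_k$.
\item Feed $\ms C_0$ to the servers $\ms U_1,\ms U_2,\dots$. This gives contents $\ul Z_k$.
\end{itemize}
Apply the interchange to $(\ms V_{k-1},\ms U_k)$ and $(\ms U_k',\ms V_k)$ with input $\ms B_{k-1}$. By induction, $\ms C_k$ is the $k$-th output of the last line, and $Q_{k-1}+\ul Z_k=I_k+Q_k$. Adding $\ms B_{k-1}(s,0)$ to \eqref{eq:max} with $t=0$ and maximizing over $s$ gives $Q_{k-1}=\max\{I_k,I_k+Q_k-\ol Z_k\}$. These two relations yield \eqref{eq:rec}.

Applying (B) along the first two lines shows that $\ol Z_1,\dots,\ol Z_k$, $I_1,\dots,I_k$, $\ms B_k$, $\ms V_k$ and $(\ms U_i)_{i>k}$ are independent. By (B) again, $Q_k$ and $\ms C_k$ are independent functions of $(\ms B_k,\ms V_k)$. Finally, $(\ul Z_i)_{i>k}$ is a function of $\ms C_k$ and $(\ms U_i)_{i>k}$.
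\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:long}]
\emph{Lower bound.} Let $d/2\le j<j'\le d$, and apply Lemma~\ref{lem:exit} with $\eta=(j'-j)/(3d)$. It gives $\P(s_j=s_{j'})\le1/2$ if $j'-j\ge Cd^{2/3}$. Taking indices with this spacing, and using $n_d\ge1$ for small $d$, we get $\E n_d\ge cd^{1/3}$.

\emph{Upper bound.} Let $n$ be large, let $W=\lceil n^{2/3}\rceil$, and let $N$ be the number of $\ell\in(n,n+W]$ with $s_{\ell-1}<s_\ell$. Apart from a bounded initial part, $\{1,\dots,d\}$ is covered by $O(d^{1/3})$ such blocks. So it suffices to prove $\E N\le C$. We do this in three steps.

\emph{Step 1: comparison with random walks.} Let $W^{-1/2}\le\varepsilon\le1/2$. Take the two lines of Lemma~\ref{lem:couple}, and write $\ol s_k$ and $\ul s_k$ for their versions of $s_k$. By \eqref{eq:LPP},
\[
\ul Z_k\le\nabla_k(\ul s_k),\qquad\ol Z_k\ge\nabla_k(\ol s_{k-1}).
\]
Let $\sr O_\varepsilon=\{\ul s_{n+2W}\le s_n,\ s_{n+W}\le\ol s_{n-W}\}$. Then
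\begin{equation}\label{eq:good}
\P(\sr O_\varepsilon^c)\le Ce^{-c\varepsilon^3n}.
\end{equation}
If $\varepsilon n/W$ exceeds a large constant, this follows from Lemma~\ref{lem:exit} with $\eta=\varepsilon/100$. Otherwise $\varepsilon^3n$ is bounded and \eqref{eq:good} is trivial. Define
\begin{align*}
\sr R_\ell&=\Big\{\sum_{k=\ell+1}^{\ell+m}(\ul Z_k-E_k)\le0\text{ for }1\le m\le W\Big\},\\
\sr L_\ell&=\Big\{\sum_{k=\ell-m+1}^{\ell}(\ol Z_k-E_k)\ge0\text{ for }1\le m\le W\Big\}.
\end{align*}
On $\sr O_\varepsilon$, monotonicity gives $\ul Z_k\le\nabla_k(s)\le\ol Z_k$ for $s\in[s_n,s_{n+W}]$ and $n-W<k\le n+2W$. By Lemma~\ref{lem:dual},
\begin{equation}\label{eq:dom}
N\le N_\varepsilon\equiv\sum_{\ell=n+1}^{n+W}1(\sr R_\ell\cap\sr L_\ell)\quad\text{on }\sr O_\varepsilon.
\end{equation}

\emph{Step 2: the second moment.} We show that
\begin{equation}\label{eq:second}
\E N_\varepsilon^2\le C(\varepsilon^2W)^3.
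\end{equation}
Fix $\ell$, and put
\[
\ol X_i=\sum_{k=\ell-i+1}^\ell(\ol Z_k-E_k),\qquad\ul X_i=\sum_{k=\ell-i+1}^\ell(\ul Z_k-E_k),\qquad0\le i\le W.
\]
Let $\tau$ be the first $i$ with $\ol X_i<0$, or $W$ if there is none.

In an $M/M/1$ queue with traffic intensity $\rho>1$, the number served in a busy period is infinite with probability $1-1/\rho$, and has mean $\rho/(\rho-1)$ given that it is finite. The first passage times in $\sr L_\ell$ and $\sr R_\ell$ are such numbers, truncated at $W$, with $\rho=1/(1-\varepsilon)$ and $\rho=1+\varepsilon$. Since $\varepsilon^2W\ge1$,
\begin{equation}\label{eq:walk}
\P(\sr L_\ell),\ \P(\sr R_\ell)\le\varepsilon+\frac1{\varepsilon W}\le2\varepsilon,\qquad\E\tau\le2\varepsilon W.
\end{equation}

For $1\le m<W$, the event $\sr L_\ell\cap\sr R_{\ell-m}$ implies
\[
\sr M_m=\{\ol X_i\ge0\text{ and }\ul X_m\le\ul X_i\text{ for }0\le i\le m\}.
\]
By \eqref{eq:rec}, $\sr M_m$ is determined by $Q_\ell$ and the variables $\ol Z_k,I_k,E_k$ with $\ell-m<k\le\ell$. By Lemma~\ref{lem:couple}, the events $\sr R_\ell,\sr M_m,\sr L_{\ell-m}$ are therefore independent, and so are $\sr R_\ell$ and $\sr L_\ell$. The probability of $\sr M_m$ does not depend on $\ell$, so
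\begin{equation}\label{eq:pairs}
\E N_\varepsilon^2\le4\varepsilon^2W\Big(1+2\sum_{m=1}^{W-1}\P(\sr M_m)\Big).
\end{equation}

On $\sr M_m$, we have $m\le\tau$, and $\ul X$ attains its running minimum at $m$. Step $i$ of $\ul X$ subtracts an $\Exp(1)$ variable which is independent of the earlier steps and of $\ul Z_{\ell-i+1}$. By lack of memory, the conditional probability of attaining the running minimum at that step equals the conditional mean decrease of the running minimum. Let $\Delta_i=\ol X_i-\ul X_i$, which is nondecreasing by \eqref{eq:rec}. Then
\begin{equation}\label{eq:records}
\sum_m\P(\sr M_m)\le\E\Big[-\min_{i\le\tau}\ul X_i\Big]\le\E(\ol X_\tau)^-+\E\Delta_\tau\le1+\E\Delta_\tau,
\end{equation}
where the last inequality again uses lack of memory.

By \eqref{eq:rec}, $\Delta_i=\sum_{k=\ell-i+1}^\ell(\ol Z_k-Q_k)^+$ is the regulator of a Lindley recursion. Thus
\[
\Delta_\tau=(P^*-Q_\ell)^+,\qquad P^*=\max_{1\le i\le\tau}P_i,\qquad P_i=\sum_{k=\ell-i+1}^\ell\ol Z_k-\sum_{k=\ell-i+2}^\ell I_k.
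\]
The variable $Q_\ell$ is independent of $P^*$ and has density at most $2\varepsilon$. Hence $\E\Delta_\tau\le\varepsilon\E(P^*)^2$. The sequence $P_i$ has independent increments with variances at most $5$, and $\E P_i\le2+3\varepsilon i$. Moreover, $\tau$ is a stopping time for the filtration which reveals $\ol Z_{\ell-i+1}$, $E_{\ell-i+1}$ and, if $i\ge2$, $I_{\ell-i+2}$ at step $i$. Doob's inequality, $\tau^2\le W\tau$ and \eqref{eq:walk} give
\[
\E(P^*)^2\le C(1+\E\tau+\varepsilon^2W\E\tau)\le C\varepsilon^3W^2.
\]
So $\E\Delta_\tau\le C(\varepsilon^2W)^2$. With \eqref{eq:pairs} and \eqref{eq:records}, this proves \eqref{eq:second}.

\emph{Step 3: summation over $\varepsilon$.} Carry out the construction for each $\varepsilon_m=mW^{-1/2}$, where $1\le m\le m_0=\lfloor W^{1/2}/2\rfloor$, and put $\sr O_{\varepsilon_0}=\emptyset$. Considering the least $m$ for which $\sr O_{\varepsilon_m}$ occurs, we get from \eqref{eq:dom}
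\[
N\le\sum_{m=1}^{m_0}N_{\varepsilon_m}1(\sr O_{\varepsilon_{m-1}}^c)+W1(\sr O_{\varepsilon_{m_0}}^c).
\]
By the Cauchy--Schwarz inequality, \eqref{eq:good} and \eqref{eq:second},
\[
\E N\le C\sum_{m\ge1}m^3e^{-c(m-1)^3}+CWe^{-cn}\le C.
\]
Hence $\E n_d\le Cd^{1/3}$, and the theorem follows from Corollary~\ref{cor:main} and \eqref{eq:Gamma}.
\end{proof}

\end{document}
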